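\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Convergence Proof of Scaled Projected Gradient Descent for Deterministic Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the completion of an incoherent low-rank matrix whose entries are observed on the edges of a Ramanujan graph. Xu, Li and Lin proved that scaled projected gradient descent (scaled PGD) solves this problem at a linear rate that does not depend on the condition number. We give a short, self-contained proof of their theorem, with the same sample size, a wider range of stepsizes and a better rate. The key observation is that clipping the rows and the columns of a matrix simultaneously never increases its Frobenius distance to the ground truth. We can therefore follow the product of the two factors, and no optimal alignment of the factors is needed.
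\end{abstract}

\section{Introduction}

Matrix completion asks for the missing entries of a low-rank matrix of which only a part has been observed. The problem arises in recommender systems, quantum tomography and other areas, and both convex and nonconvex methods are known to solve it \cite{CR,KMO,TMC}.

\subsection{Matrix Completion}

Let $M\in\mbR^{n_1\times n_2}$ have rank $r$, and let $\Omega\subset[n_1]\times[n_2]$ consist of $m$ positions. The data are $\mP_\Omega(M)$, where $\mP_\Omega$ keeps the entries in $\Omega$ and replaces the others by zero. The convex approach minimizes the nuclear norm among the matrices that fit the data \cite{CR}. The factorization approach \cite{BM} is cheaper: it writes the unknown as $XY^\top$, with $r$ columns in each factor, and applies a gradient method to the factors. In deterministic matrix completion, $\Omega$ is fixed. Here it is the edge set of a biregular graph with a large spectral gap.

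\subsection{Our Contributions}

The main theorem of Xu, Li and Lin \cite[Theorem 2]{XLL} concerns scaled PGD in this setting. For a matrix with incoherence $\mu$ and condition number $\kappa$, it gives linear convergence at a rate independent of $\kappa$ once $m\gtrsim\mu^2\kappa^2(n_1\vee n_2)r^2(\kappa^2\vee r)$. We reprove this theorem in a slightly stronger form (Theorem~\ref{thm:main}). We do not treat their companion result on unscaled PGD.

The proof in \cite{XLL}, like that of Tong, Ma and Chi \cite{TMC} for random sampling, is an induction on a distance $\dist_*$ between pairs of factors. This distance is defined by a minimization over $\GL(r)$. Working with it requires the existence of an optimal alignment matrix, the first-order condition for that matrix, a list of norm bounds for the aligned factors, non-expansiveness of the projection in $\dist_*$, and comparisons with the Frobenius error in both directions. These facts are taken from \cite{TMC}. Together with a restricted isometry on the tangent space from \cite{BJ}, they are used to establish and exploit a local curvature condition and a local smoothness condition.

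Our induction is on $\|XY^\top-M\|_F$ itself. The obstacle to this choice is the projection step. It rescales the rows and the columns of $XY^\top$ at the same time, so it does not act on the product as a Euclidean projection. We show that it still cannot increase the Frobenius error (Proposition~\ref{prop:clip}). The proof is a scalar inequality, and it needs neither low rank nor closeness to $M$.

After that, one identity and one estimate of the sampling error give the contraction. The optimal alignment, the tangent-space isometry, and the curvature and smoothness conditions are all dropped. The distance $\dist_*$ enters only at the end, where we bound it by one explicit change of basis. Beyond elementary matrix algebra, we use only Weyl's inequality and the optimality of the truncated singular value decomposition (SVD).

\subsection{Related Work}

Sampling along expander graphs was studied in \cite{HSS}, which bounds the generalization error. Bhojanapalli and Jain \cite{BJ} introduced the assumptions used below and proved exact recovery by nuclear norm minimization. Burnwal and Vidyasagar \cite{BV} treated biregular graphs. The algorithm, its projection and the distance $\dist_*$ are due to \cite{TMC}, and \cite{XLL} carried them over to deterministic sampling. These two papers are the closest to ours.

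Following the product is a known idea when there is no projection. Zhang, Fattahi and Zhang \cite{ZFZ} analyze a preconditioned method for matrix sensing through its loss. Li and Huang \cite{LH} use the product recursion behind \eqref{eq:rec} in the first phase of their analysis of matrix sensing, and then return to $\dist_*$. The Frobenius error is also the usual measure for Riemannian methods. Our quadratic bound on the normal component of the error is that of Wei, Cai, Chan and Leung \cite{WCCL}. Cai, Lu and You \cite{CLY} recently obtained near-optimal sample sizes for Riemannian methods under random sampling.

Several other steps have antecedents, although we prove each of them here. Lemma~\ref{lem:mix} is a form of the deterministic inequality of Chen and Li \cite{CL}; see also \cite[Theorem 4.1]{BJ}. The three-term splitting in the proof of Proposition~\ref{prop:sample} adapts the one in \cite{TMC,XLL} to singular vectors. The initialization argument is the standard one \cite{KMO,BJ,XLL}, and Lemma~\ref{lem:dist} is a local substitute for \cite[Lemma 24]{TMC}. To our knowledge, Proposition~\ref{prop:clip} is new.

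\subsection{Notations and Organization}

For a matrix $A$, we write $A_i$ for its $i$-th row (a row vector), $\sigma_i(A)$ for its $i$-th largest singular value and $A^\dagger$ for its pseudoinverse. The operator and Frobenius norms are $\|A\|$ and $\|A\|_F$, and $\|A\|_{2,\infty}=\max_i\|A_i\|_2$. We use $\|AD\|_F\le\|A\|_F\|D\|$ and $\|AD\|_{2,\infty}\le\|A\|_{2,\infty}\|D\|$ without comment. The symbol $\circ$ is the entrywise product, $J$ is the all-ones matrix, and $[n]=\{1,\dots,n\}$. The maximum and minimum of $a$ and $b$ are $a\vee b$ and $a\wedge b$.

Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:proof} contains the proof.

\section{Preliminaries}\label{sec:prelim}

The assumptions in this section are those of \cite{XLL}.

\subsection{Ramanujan Graph}

Let $G\in\{0,1\}^{n_1\times n_2}$ be the indicator matrix of $\Omega$, so that $\mP_\Omega(A)=G\circ A$. We assume the following.
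\begin{itemize}
\item $\mathscr{G}_1$: The top left and right singular vectors of $G$ are the normalized all-ones vectors.
\item $\mathscr{G}_2$: $\sigma_1(G)=\sqrt{d_1d_2}$ and $\sigma_2(G)\le\frac{C_0}{2}(\sqrt{d_1}+\sqrt{d_2})$.
\item $\mathscr{G}_3$: Each row of $G$ has $d_1$ ones and each column has $d_2$ ones.
\end{itemize}
Biregular Ramanujan graphs satisfy these with $C_0=2$. The sampling rate is $p=d_1/n_2=d_2/n_1$, and $m=(n_1\vee n_2)(d_1\wedge d_2)$. Put
\[
W=p^{-1}G-J,\qquad\text{so that}\qquad p^{-1}\mP_\Omega(A)=A+W\circ A .
\]
The leading term in the SVD of $G$ is $\sqrt{d_1d_2/(n_1n_2)}\,J=pJ$. Hence
\begin{equation}\label{eq:W}
\|W\|=\frac{\sigma_2(G)}{p}\le C_0\sqrt{\frac{n_1n_2}{d_1\wedge d_2}} .
\end{equation}

\subsection{Incoherence Conditions}

Let $M=U\Sigma V^\top$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and $\kappa=\sigma_1/\sigma_r$. Write $\rho_1=\sqrt{\mu r/n_1}$ and $\rho_2=\sqrt{\mu r/n_2}$.
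\begin{itemize}
\item $\mathscr{A}_1$: $\|U\|_{2,\infty}\le\rho_1$ and $\|V\|_{2,\infty}\le\rho_2$.
\item $\mathscr{A}_2$: For all $S\subset[n_1]$ with $|S|=d_2$ and all $S'\subset[n_2]$ with $|S'|=d_1$,
\[
\Big\|\frac{n_1}{d_2}\sum_{i\in S}U_i^\top U_i-I\Big\|\le\delta_d,\qquad
\Big\|\frac{n_2}{d_1}\sum_{j\in S'}V_j^\top V_j-I\Big\|\le\delta_d .
\]
\end{itemize}
We need $\mathscr{A}_2$ only when $S$ and $S'$ are neighborhoods of vertices of the graph. Since $U^\top U=V^\top V=I$, it then reads
\begin{equation}\label{eq:A2}
\max_j\Big\|\sum_iW_{ij}U_i^\top U_i\Big\|\le\delta_d,\qquad
\max_i\Big\|\sum_jW_{ij}V_j^\top V_j\Big\|\le\delta_d .
\end{equation}

\section{Problem Setup and Main Results}\label{sec:main}

\subsection{Nonconvex Model}

The objective is $\frac1{2p}\|\mP_\Omega(XY^\top-M)\|_F^2$, where $X\in\mbR^{n_1\times r}$ and $Y\in\mbR^{n_2\times r}$. With $R=p^{-1}\mP_\Omega(XY^\top-M)$, its gradients in $X$ and $Y$ are $RY$ and $R^\top X$. We write $Z=(X,Y)$, and we denote the true factors by $Z^*=(X^*,Y^*)=(U\Sigma^{1/2},V\Sigma^{1/2})$.

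\subsection{Scaled Projected Gradient Descent}

Set $B=1.1\sqrt{\mu r}\,\sigma_1$. For a pair $(X,Y)$ with product $L=XY^\top$, the scaled projection of \cite{TMC,XLL} is $\mP_B(X,Y)=(\diag(s)X,\diag(t)Y)$, where
\begin{equation}\label{eq:st}
s_i=1\wedge\frac{B}{\sqrt{n_1}\,\|L_i\|_2},\qquad
t_j=1\wedge\frac{B}{\sqrt{n_2}\,\|(L^\top)_j\|_2},
\end{equation}
and $B/0=\infty$. Those papers introduce $\mP_B$ through a weighted least-squares problem and give \eqref{eq:st} as its solution in closed form. Algorithm~\ref{alg} is Algorithm 2 of \cite{XLL}. The proof will show that all inverses in it exist.

\begin{algorithm}[H]
\caption{Scaled PGD}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} Let $U^0\Sigma^0(V^0)^\top$ be the top-$r$ SVD of $p^{-1}\mP_\Omega(M)$, and set
\[
Z^0=\mP_B\big(U^0(\Sigma^0)^{1/2},\,V^0(\Sigma^0)^{1/2}\big).
\]
\STATE \textbf{Loop:} For $k=0,1,\dots$, with $(X,Y)=Z^k$ and $R=p^{-1}\mP_\Omega(XY^\top-M)$, set
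\begin{gather*}
X^+=X-\eta RY(Y^\top Y)^{-1},\qquad Y^+=Y-\eta R^\top X(X^\top X)^{-1},\\
Z^{k+1}=\mP_B(X^+,Y^+).
\end{gather*}
\end{algorithmic}
\end{algorithm}

\begin{definition}[\cite{TMC}]
The distance from $Z=(X,Y)$ to $Z^*$ is given by
\[
\dist_*^2(Z,Z^*)=\inf_{T\in\GL(r)}\Big[\|(XT-X^*)\Sigma^{1/2}\|_F^2+\|(YT^{-\top}-Y^*)\Sigma^{1/2}\|_F^2\Big].
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\mathscr{G}_1$--$\mathscr{G}_3$, $\mathscr{A}_1$ and $\mathscr{A}_2$ hold with $\delta_d\le\frac1{64}$, and that
\begin{equation}\label{eq:m}
m\ge C\mu^2\kappa^2(n_1\vee n_2)r^2(\kappa^2\vee r),\qquad C=10^4C_0^2 .
\end{equation}
If $0<\eta\le\frac23$, then for every $k\ge0$ the iterate $Z^k=(X^k,Y^k)$ of Algorithm~\ref{alg} satisfies
\[
\dist_*(Z^k,Z^*)\le\frac{(1-0.8\eta)^k}{29}\,\sigma_r,\qquad
\|X^k(Y^k)^\top-M\|_F\le\frac{(1-0.8\eta)^k}{30}\,\sigma_r .
\]
\end{theorem}

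\begin{remark}
Under the same assumptions and for stepsizes $\eta\le0.145$, Theorem 2 of \cite{XLL} bounds these two errors by $\frac1{10}q^{k/2}\sigma_r$ and $\frac3{20}q^{k/2}\sigma_r$, where $q=1-1.6\eta+11\eta^2$. Both bounds follow from Theorem~\ref{thm:main}, because $(1-0.8\eta)^2\le q$. The constant $C$ is unspecified in their statement, and $10^4C_0^2$ is also the value that their proof gives.
\end{remark}

\section{Convergence Analysis of Scaled PGD}\label{sec:proof}

The hypotheses of Theorem~\ref{thm:main} are in force throughout this section. Multiplying $M$ by $c>0$ multiplies all factors by $\sqrt c$ and both errors by $c$. We may therefore assume that $\sigma_r=1$ and $\sigma_1=\kappa$. Put $\eps=\|W\|\rho_1\rho_2$. By \eqref{eq:W} we have $\eps\le C_0\mu r\sqrt{(n_1\vee n_2)/m}$, so \eqref{eq:m} gives
\begin{equation}\label{eq:eps}
\eps\kappa^2\le0.01,\qquad \eps\kappa\sqrt r\le0.01 .
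\end{equation}

\subsection{Proof Sketch}

We state the facts that make up the induction and prove the contraction step. The remaining proofs follow in the next subsections.

The projection $\mP_B$ acts on the product $L=XY^\top$ as
\[
\clip(L)=\diag(s)\,L\,\diag(t),
\]
where $s$ and $t$ are given by \eqref{eq:st} and depend only on $L$. Define
\[
\mK=\{L\in\mbR^{n_1\times n_2}:\ \|L\|_{2,\infty}\le1.1\kappa\rho_1,\ \|L^\top\|_{2,\infty}\le1.1\kappa\rho_2\}.
\]
The two bounds are $B/\sqrt{n_1}$ and $B/\sqrt{n_2}$. By $\mathscr{A}_1$, we have $\|M\|_{2,\infty}\le\kappa\rho_1$ and $\|M^\top\|_{2,\infty}\le\kappa\rho_2$, so $M\in\mK$.

\begin{proposition}[Clipping]\label{prop:clip}
Every $L\in\mbR^{n_1\times n_2}$ satisfies $\clip(L)\in\mK$ and
\[
\|\clip(L)-M\|_F\le\|L-M\|_F .
\]
\end{proposition}

The products of the iterates will stay in the set
\[
\mB=\{L\in\mK:\ \rank L\le r,\ \|L-M\|_F\le\tfrac1{30}\}.
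\]
For $L\in\mB$ we write
\[
E=L-M,\qquad e=\|E\|_F,\qquad N=W\circ E .
\]
By Weyl's inequality, $\sigma_r(L)\ge\frac{29}{30}$. Thus $L$ has rank $r$, and its compact SVD $L=P\Lambda Q^\top$ satisfies $\|\Lambda^{-1}\|\le\frac{30}{29}$.

\begin{proposition}[Sampling Error]\label{prop:sample}
If $L\in\mB$, then $\|NQ\|_F\vee\|P^\top N\|_F\le0.06\,e$.
\end{proposition}

This estimate is all that the gradient step requires.

\begin{proposition}[Contraction]\label{prop:step}
If $L=XY^\top\in\mB$, then the update $(X^+,Y^+)$ in Algorithm~\ref{alg} is well defined, and $L^+=X^+(Y^+)^\top$ satisfies $\|L^+-M\|_F\le(1-0.8\eta)\,e$.
\end{proposition}

\begin{proof}
Since $L$ has rank $r$, both factors have full column rank, and
\begin{gather*}
X(X^\top X)^{-1}X^\top=PP^\top,\qquad Y(Y^\top Y)^{-1}Y^\top=QQ^\top,\\
Y(Y^\top Y)^{-1}(X^\top X)^{-1}X^\top=L^\dagger=Q\Lambda^{-1}P^\top .
\end{gather*}
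Multiplying the two updates gives
\[
L^+=L-\eta(RQQ^\top+PP^\top R)+\eta^2RQ\Lambda^{-1}P^\top R,\qquad R=E+N .
\]
Put $E_\parallel=PP^\top EQQ^\top$ and $E_\perp=(I-PP^\top)E(I-QQ^\top)$. Then $EQQ^\top+PP^\top E=E+E_\parallel-E_\perp$, and therefore
\begin{equation}\label{eq:rec}
\begin{split}
L^+-M={}&\big[(1-\eta)(E-E_\parallel)+(1-2\eta)E_\parallel\big]+\eta E_\perp\\
&-\eta(NQQ^\top+PP^\top N)+\eta^2RQ\Lambda^{-1}P^\top R .
\end{split}
\end{equation}

We bound the Frobenius norms of the four terms in order. The matrices $E-E_\parallel$ and $E_\parallel$ are orthogonal to each other and $|1-2\eta|\le1-\eta$, so the bracket has norm at most $(1-\eta)e$. Next, $(I-PP^\top)L=0$, $L(I-QQ^\top)=0$ and $M=MM^\dagger M$ imply
\[
E_\perp=-(I-PP^\top)\,EM^\dagger E\,(I-QQ^\top).
\]
As $\|M^\dagger\|=1$, the second term has norm at most $\eta e^2$. By Proposition~\ref{prop:sample}, the third has norm at most $0.12\eta e$, and the fourth at most $\frac{30}{29}\eta^2(1.06e)^2\le\eta e^2$. Since $e\le\frac1{30}$, the sum is at most
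\[
(1-0.88\eta+2\eta e)\,e\le(1-0.8\eta)\,e .\qedhere
\]
\end{proof}

The spectral estimate is accurate enough to start the induction.

\begin{proposition}[Initialization]\label{prop:init}
$\|U^0\Sigma^0(V^0)^\top-M\|_F\le\frac1{30}$.
\end{proposition}

\subsection{Useful Lemmas}

The spectral gap is used only through the first lemma.

\begin{lemma}\label{lem:mix}
For $A\in\mbR^{n_1\times r}$, $F\in\mbR^{n_2\times r}$ and $D\in\mbR^{n_2\times l}$,
\[
\|(W\circ(AF^\top))D\|_F\le\|W\|\,\|A\|_{2,\infty}\big(\|F\|_{2,\infty}\|D\|_F\wedge\|F\|_F\|D\|_{2,\infty}\big).
\]
\end{lemma}

\begin{proof}
The rows of the matrix on the left are
\begin{equation}\label{eq:row}
\big[(W\circ(AF^\top))D\big]_i=A_i\sum_jW_{ij}F_j^\top D_j .
\end{equation}
Apply $\|Wx\|_2\le\|W\|\|x\|_2$ separately at each of the $rl$ entry positions of the matrices $F_j^\top D_j$. This gives
\[
\sum_i\Big\|\sum_jW_{ij}F_j^\top D_j\Big\|_F^2\le\|W\|^2\sum_j\|F_j\|_2^2\|D_j\|_2^2 .
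\]
It remains to bound $\|A_i\|_2$, and either $\|F_j\|_2$ or $\|D_j\|_2$, by their maxima.
\end{proof}

The second lemma converts the Frobenius error into $\dist_*$. It plays no part in the induction.

\begin{lemma}\label{lem:dist}
Let $Z=(X,Y)$, $E=XY^\top-M$ and $e=\|E\|_F$. If $e<1$, then $\dist_*(Z,Z^*)\le e/(1-e)$.
\end{lemma}

\begin{proof}
The matrix $(U^\top X)Y^\top=\Sigma V^\top+U^\top E$ has rank $r$, so $U^\top X$ is invertible. Replace $(X,Y)$ by $(XT,YT^{-\top})$ with $T=(U^\top X)^{-1}\Sigma^{1/2}$, which changes neither $E$ nor $\dist_*$. Now $U^\top X=\Sigma^{1/2}$, and hence
\[
E^\top U=(Y-Y^*)\Sigma^{1/2},\qquad
(I-UU^\top)E=(X-X^*)\Sigma^{1/2}\,(Y\Sigma^{-1/2})^\top .
\]
By the first identity, $Y\Sigma^{-1/2}=V+E^\top U\Sigma^{-1}$ has smallest singular value at least $1-e$. Consequently,
\[
\dist_*^2(Z,Z^*)\le\frac{\|(I-UU^\top)E\|_F^2}{(1-e)^2}+\|U^\top E\|_F^2\le\frac{e^2}{(1-e)^2}.\qedhere
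\]
\end{proof}

\subsection{Proof of the Clipping and Sampling Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
Since all $t_j\le1$, row $i$ of $\clip(L)$ has norm at most $s_i\|L_i\|_2\le B/\sqrt{n_1}$. The columns are bounded in the same way, so $\clip(L)\in\mK$.

For $a,b\in(0,1]$ and $x,y\in\mbR$, the inequalities $2ab\le a^2+b^2$ and $2/(ab)\le a^{-2}+b^{-2}$ give
\[
(abx-y)^2\le\frac{(abx-y)^2}{ab}=ab\,x^2-2xy+\frac{y^2}{ab}
\le\frac12\Big(ax-\frac ya\Big)^2+\frac12\Big(bx-\frac yb\Big)^2 .
\]
Take $(a,b,x,y)=(s_i,t_j,L_{ij},M_{ij})$ and sum over all $i$ and $j$. The row and column scalings separate:
\[
\|\clip(L)-M\|_F^2\le\frac12\sum_i\big\|s_iL_i-s_i^{-1}M_i\big\|_2^2+\frac12\sum_j\big\|t_j(L^\top)_j-t_j^{-1}(M^\top)_j\big\|_2^2 .
\]
For each $i$, either $s_i=1$ or $s_i\|L_i\|_2=B/\sqrt{n_1}\ge\|M_i\|_2$. In both cases,
\[
\big\|s_iL_i-s_i^{-1}M_i\big\|_2^2-\|L_i-M_i\|_2^2=(s_i^{-2}-1)\big(\|M_i\|_2^2-s_i^2\|L_i\|_2^2\big)\le0 .
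\]
So the sum over $i$ is at most $\|L-M\|_F^2$. The same argument for columns bounds the sum over $j$ by $\|L-M\|_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
The hypotheses are invariant under transposition, so it suffices to bound $\|NQ\|_F$. We have $P=LQ\Lambda^{-1}$, $Q=L^\top P\Lambda^{-1}$ and $L\in\mK$. Thus
\[
\|P\|_{2,\infty}\le1.2\kappa\rho_1,\qquad
\|Q\|_{2,\infty}\le1.2\kappa\rho_2,\qquad
\|EV\|_{2,\infty}\le2.1\kappa\rho_1 .
\]
Let $H=(I-VV^\top)E^\top P$, so that $\|H\|_F\le e$. Because $E(I-VV^\top)=L(I-VV^\top)$, we also have $H=(I-VV^\top)Q\Lambda$, and hence
\[
E=EVV^\top+PH^\top,\qquad Q=VV^\top Q+H\Lambda^{-1}.
\]
With $N_1=W\circ(EVV^\top)$, these two identities give
\[
NQ=(N_1V)V^\top Q+(N_1H)\Lambda^{-1}+(W\circ(PH^\top))Q .
\]
By \eqref{eq:row}, row $i$ of $N_1V$ is $(EV)_i\sum_jW_{ij}V_j^\top V_j$. So \eqref{eq:A2} yields $\|N_1V\|_F\le\delta_d\,e$. For the other two terms, Lemma~\ref{lem:mix} gives
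\begin{align*}
\|N_1H\|_F&\le\|W\|\,\|EV\|_{2,\infty}\|V\|_{2,\infty}\|H\|_F\le2.1\,\eps\kappa\,e,\\
\|(W\circ(PH^\top))Q\|_F&\le\|W\|\,\|P\|_{2,\infty}\|H\|_F\|Q\|_{2,\infty}\le1.44\,\eps\kappa^2e .
\end{align*}
By \eqref{eq:eps}, we conclude that $\|NQ\|_F\le\big(\frac1{64}+\frac{30}{29}\cdot0.021+0.0144\big)e\le0.06\,e$.
\end{proof}

\subsection{Initialization}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
Apply Lemma~\ref{lem:mix} with $A=U\Sigma$, $F=V$ and $D$ an arbitrary unit vector. It gives
\[
\|p^{-1}\mP_\Omega(M)-M\|=\|W\circ M\|\le\eps\kappa .
\]
The truncated SVD $U^0\Sigma^0(V^0)^\top$ is at least as close to $p^{-1}\mP_\Omega(M)$ in operator norm as the rank-$r$ matrix $M$ is. Hence $U^0\Sigma^0(V^0)^\top-M$ has operator norm at most $2\eps\kappa$. Its rank is at most $2r$, so by \eqref{eq:eps} its Frobenius norm is at most $2\sqrt{2r}\,\eps\kappa\le0.02\sqrt2<\frac1{30}$.
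\end{proof}

\subsection{Convergence Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L^k=X^k(Y^k)^\top$, which has rank at most $r$, and let $e_k=\|L^k-M\|_F$. Propositions~\ref{prop:init} and~\ref{prop:clip} show that $L^0\in\mB$. If $L^k\in\mB$, then Propositions~\ref{prop:step} and~\ref{prop:clip} show that $Z^{k+1}$ is well defined, that $e_{k+1}\le(1-0.8\eta)e_k$, and that $L^{k+1}\in\mB$. By induction, $e_k\le\frac1{30}(1-0.8\eta)^k$ for all $k\ge0$. Lemma~\ref{lem:dist} then gives
\[
\dist_*(Z^k,Z^*)\le\tfrac{30}{29}\,e_k\le\tfrac1{29}(1-0.8\eta)^k .\qedhere
\]
\end{proof}

\end{document}
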